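\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Rad}{\mathfrak{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\VC}{VC}
\DeclareMathOperator{\fat}{fat}
\DeclareMathOperator{\adv}{adv}
\DeclareMathOperator{\corr}{corr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Div}{Div}

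\title{KL Divergence and VC Dimension\\ Do Not Account for Uniform Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
PAC-Bayes bounds based on integral probability metrics accept an arbitrary uniform convergence guarantee as input. For the familiar classes, such a guarantee can be reproduced to any fixed accuracy from two ingredients, the \emph{KL divergence} and the \emph{VC dimension}. We prove that these do not suffice in general. We construct an explicit class of $[-1,1]$-valued predictors, with Rademacher complexity $O(1/\sqrt m)$ and arbitrarily slowly growing fat-shattering dimension, which no mixture of VC classes approximates better than the zero function does. On the associated classification problem the total-variation PAC-Bayes bound certifies empirical risk minimization. The bound that combines KL and VC is vacuous in the worst case, for every distribution-free prior, algorithm and sample size. Richer classes and other divergences do not close the gap. In particular, there is a class with uniform convergence rate $O(\ln m/\sqrt m)$ on which every distribution-free bound of the form $\sqrt{(\text{divergence}+\ln m)/m}$ fails.
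\end{abstract}

\section{Introduction and Related Work}

Statistical learning theory has two basic ways to prove that many predictors generalize at once. The first counts the labelings that a class induces on a sample, and leads to the VC dimension \cite{VC71}. The second compares a posterior distribution with a prior, and leads to the KL divergence of the PAC-Bayes (PB) bounds \cite{McA98}. Neither contains the other. Large-margin halfspaces in Hilbert space have a PB analysis although halfspaces have infinite VC dimension there \cite{LST02}. Thresholds on the line have VC dimension one and no KL-based analysis \cite{LM20}.

Amit, Epstein, Moran and Meir \cite{AEMM22} brought the two approaches together. They replaced the KL divergence by an integral probability metric (IPM), and showed that \emph{any} uniform convergence (UC) bound yields a PB bound in total variation. Later work interpolated between the KL divergence and IPMs \cite{VHSG24}, allowed general transport costs \cite{BOF26}, and placed the prior on whole hypothesis classes \cite{DVDS24}.

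The template of \cite{AEMM22} is general, but its explicit instances rest on VC dimension, cardinality or a finite number of parameters. Other well-known UC results can be traced to the same sources once randomization is allowed. Random sampling reduces a voting classifier to a VC class \cite{SFBL98}, and random projection does the same for a kernel classifier \cite{AV06}. All these arguments fit one scheme: draw a VC class from a prior, and pay a KL term for the choice of the class and a VC term for the choice within it. We call the result the \emph{KL--VC bound}. To any fixed accuracy it covers parametric models, H\"older balls, kernel methods, boosting, and networks with $\ell_1$-bounded weights (Prop.~\ref{prop:approx}).

For deterministic binary classifiers there is nothing else, since distribution-free UC is equivalent to finite VC dimension. A posterior, however, acts through its mean prediction, which is a real-valued function. For such functions, UC is equivalent to finiteness of the fat-shattering dimension at every scale \cite{ABCH97}. Ben Yaacov \cite{BY09} proved that averages of random classes of bounded VC dimension have this property; see \cite{AB25} for quantitative versions. A converse, even an approximate one, would make the KL--VC bound a complete theory of uniform convergence, and a general UC input would add nothing qualitatively new.

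Is every class with uniform convergence approximately a mixture of VC classes? If not, can a richer stock of classes, or a better divergence, make up the difference? We answer both questions negatively.

Our main result (Thm.~\ref{thm:vc}) is an explicit class $\cF$ with Rademacher complexity $O(1/\sqrt m)$. The associated classification problem is very easy: one positive and one negative example determine the target, and the total-variation bound of \cite{AEMM22} certifies a risk of order $\sqrt{\ln m/m}$. Yet for every prior over VC classes and every complexity budget, there is a realizable distribution on which all posteriors within the budget have risk arbitrarily close to $1/2$ or above. The fat-shattering dimension of $\cF$ may tend to infinity as slowly as desired as the scale tends to zero. This is best possible, because a class for which it stays bounded is exactly a mixture of VC classes.

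The phenomenon recurs at every level of complexity. For each regular growth rate of metric entropy, some class with that entropy is out of reach of all priors over classes of smaller entropy (Thm.~\ref{thm:entropy}). For each regular UC rate, some class with that rate cannot be even weakly approximated by a class with a faster rate (Thm.~\ref{thm:rate}). Consequently no fixed shape of PB bound covers all problems with UC, even if the divergence is designed for the problem (Cor.~\ref{cor:div}). In this sense the UC rate in the template of \cite{AEMM22} cannot be removed.

Several earlier results separate related notions. Dudley \cite{Dud87} gave a universal Donsker class that does not lie in the convex hull of a VC class. That example is a Hilbert ball, so it is approximable in our sense. Limitations of linear embeddings appear in \cite{BES02,KMS20,ALMW26}, and random \emph{finite} classes are studied in \cite{BNS19,FX15}. The closest result is due to Alon, Hanneke, Holzman and Moran \cite{AHHM21}, with an online counterpart in \cite{CHHH23}. Using lower bounds for the Alon--Saks--Seymour problem, they found a partial concept class of VC dimension one with no Boolean completion of finite VC dimension. Their theorem does not supply a real-valued completion with UC, which is what our question requires. Our construction is elementary, and their qualitative statement follows from it.

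The difficulty is to make a counterexample survive approximation. Multiplying a complicated class by a small constant gives a small Rademacher complexity, but the result is then close to zero. Averaging many copies restores the amplitude, but also restores the complexity. We multiply the average by a bilinear gate, which allows two predictors to overlap in more than one point only along a single copy. The gate is modeled on algebraic constructions of graphs without four-cycles \cite{LW01}, and the lower bound uses the hybrid argument of cryptography \cite{GM84}. Section~\ref{sec:template} states this as a template, and Sections~\ref{sec:vc} and~\ref{sec:general} derive the three theorems from it.

\section{Preliminaries}

\subsection{The Learning Problem}

The instance space $\cX$ is countable and the labels are $\pm1$. A \emph{predictor} is a function $h:\cX\to[-1,1]$, and a \emph{class} is a set of predictors. A \emph{VC class} is a class of $\pm1$-valued predictors with finite VC dimension. The loss is
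\[
\ell(h,(x,y))=\tfrac12\bigl(1-yh(x)\bigr),
\]
which is the error probability of a random guess with mean $h(x)$. For a distribution $\cD$ and a sample $S\sim\cD^m$, let $L_\cD(h)$ and $\hat L_S(h)$ be the expected and empirical risks, and let $\Delta_S(h)=L_\cD(h)-\hat L_S(h)$. The \emph{advantage} of $h$ is
\[
\adv_\cD(h)=\E_{\cD}[yh(x)]=1-2L_\cD(h).
\]
For a posterior $Q$ these quantities are averaged over $h\sim Q$, so they equal those of the \emph{mean predictor} $\E_Q h$. A distribution is \emph{realizable} by a class $\cF$ if $y=f(x)$ almost surely for some $f\in\cF$. The \emph{certificate} that a bound gives to $Q$ is $\hat L_S(Q)$ plus the bound on $\Delta_S(Q)$. The letter $c$ denotes universal constants, each at least $1$.

We use three measures of the size of a class $\cH$. The Rademacher complexity is
\[
\Rad_m(\cH)=\sup_{x_1,\dots,x_m}\E_{\sigma}\sup_{h\in\cH}\Bigl|\frac1m\sum_{i=1}^m\sigma_ih(x_i)\Bigr|,
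\]
with $\sigma$ uniform on $\{\pm1\}^m$. The covering number $\cN(\cH,\eps)$ is the number of $L_2(\mu)$ balls of radius $\eps$, centered at predictors, needed to cover $\cH$, maximized over finitely supported probability measures $\mu$. It equals $1$ for $\eps\ge1$. The fat-shattering dimension $\fat_\gamma(\cH)$ is the largest $d$ for which there are points $x_1,\dots,x_d$ and levels $\theta_1,\dots,\theta_d$ with the following property: for each $\sigma\in\{\pm1\}^d$, some $h\in\cH$ satisfies $\sigma_i(h(x_i)-\theta_i)\ge\gamma$ for all $i$. Its supremum over $\gamma>0$ is the pseudo-dimension.

\subsection{PAC-Bayes Bounds}

By symmetrization and McDiarmid's inequality, $u(m,\delta)=\Rad_m(\cH)+\sqrt{\ln(1/\delta)/(2m)}$ bounds $\sup_{h\in\cH}|\Delta_S(h)|$ with probability at least $1-\delta$, under every $\cD$. This is the input of the following result.

\begin{prop}[Total-Variation PB Bound \cite{AEMM22}]\label{prop:tv}
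Suppose that $\Rad_m(\cH)\to0$, and let $P$ be a prior on $\cH$. With probability at least $1-\delta$, every posterior $Q$ on $\cH$ satisfies
\[
\Delta_S(Q)\le\sqrt{u^2(m,\delta/2)\,\TV(Q,P)+\frac{\ln(2m/\delta)}{2(m-1)}}.
\]
\end{prop}

We now describe the bounds with which it will be compared.

\begin{defn}[Prior over Classes]
A prior over classes is a probability space $(\Omega,P)$ together with a class $\cH_\omega$ for each $\omega\in\Omega$.\footnote{Suprema over $\cH_\omega$, and $\VC(\cH_\omega)$, are assumed to be measurable in $\omega$.} A posterior is a distribution $Q$ over pairs $(\omega,h)$ with $h\in\cH_\omega$, and $Q_\Omega$ is its first marginal. If every $\cH_\omega$ is a VC class, the \emph{KL--VC complexity} of $Q$ is
\[
C_P(Q)=\KL(Q_\Omega\|P)+\E_{Q}\VC(\cH_\omega).
\]
\end{defn}

\begin{prop}[KL--VC Bound]\label{prop:klvc}
Let $P$ be a prior over VC classes. With probability at least $1-\delta$, every posterior $Q$ satisfies
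\[
\Delta_S(Q)\le c\sqrt{\frac{C_P(Q)+\ln(2/\delta)}{m}}.
\]
\end{prop}

This is a routine instance of PB analysis on random sets \cite{DVDS24}, and we include the proof in Appendix~\ref{app:klvc}. Singleton classes give the classical KL bound. The bound of order $\sqrt{\VC(\cH)\TV(Q_0,P_0)/m}$ from \cite{AEMM22}, for distributions $P_0,Q_0$ on a VC class $\cH$, is also a special case. To see this, give prior mass $1/2$ to $\cH$ itself and spread the other half over singletons according to $P_0$. Represent the common part of $Q_0$ and $P_0$ by singletons, and the rest of $Q_0$ by $\cH$. Then $dQ_\Omega/dP\le2$, so $C_P(Q)\le\ln2+\VC(\cH)\TV(Q_0,P_0)$.

\begin{defn}[KL--VC Approximability]
A class $\cF$ is \emph{KL--VC approximable} if for every $\eps>0$ there are a prior $P$ over VC classes and a finite $K$ such that each $f\in\cF$ has a posterior $Q$ with $C_P(Q)\le K$ and $\|f-\E_Qh\|_\infty\le\eps$.
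\end{defn}

For such a class, Prop.~\ref{prop:klvc} gives a distribution-free UC bound. The usual examples are of this kind.

\begin{prop}[Scope of the KL--VC Bound]\label{prop:approx}
The following classes are KL--VC approximable:
\begin{enumerate}
\item[(i)] classes of finite pseudo-dimension, and classes that are totally bounded in $\|\cdot\|_\infty$;
\item[(ii)] finite unions and convex hulls of approximable classes;
\item[(iii)] $\{\Phi(f_1,\dots,f_s):f_i\in\cF_i\}$, for approximable $\cF_i$ and continuous $\Phi:[-1,1]^s\to[-1,1]$;
\item[(iv)] $\{\langle w,\phi(\cdot)\rangle:\|w\|\le1\}$, for any map $\phi$ into the unit ball of a Hilbert space.
\end{enumerate}
\end{prop}

The proof (Appendix~\ref{app:approx}) uses standard randomized rounding. Alternating (ii) and (iii) covers networks of fixed depth and unlimited width with $\ell_1$-bounded weights.

\section{A Template for Separations}\label{sec:template}

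\subsection{The Gated Class}

A \emph{base matrix} is a function $G:U\times V\to\{-1,0,1\}$ on finite sets such that every row $G(u,\cdot)$ takes both values $\pm1$. We regard its rows as a class on $V$. Let $\mu_u^y$ be the uniform distribution on $\{v:G(u,v)=y\}$, for $y=\pm1$. The ability of a class $\cH$ on $\cX$ to imitate $G$ is measured by
\begin{equation}\label{eq:corr}
\corr_G(\cH)=\sup_{\iota:V\to\cX}\ \E_{u}\,\sup_{h\in\cH}\ \frac12\Bigl|\E_{v\sim\mu_u^{+1}}h(\iota(v))-\E_{v\sim\mu_u^{-1}}h(\iota(v))\Bigr|,
\end{equation}
where $u$ is uniform on $U$.

Fix an integer $M\ge2$, and identify $U$ and $V$ with subsets of a finite field $\mathbb F$. Let $\Gamma=\mathbb F^{M(M-1)}$, and for $u\in U^M$ and $v\in V^M$ set
\[
\psi(u,v)=(u_iv_j)_{i\ne j}\in\Gamma .
\]
The omission of the diagonal products $u_iv_i$ is essential. For $(u,a)\in U^M\times\Gamma$, define a predictor on $V^M\times\Gamma$ by
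\begin{equation}\label{eq:f}
f_{u,a}(v,b)=\one\bigl[b=a+\psi(u,v)\bigr]\cdot\frac1M\sum_{i=1}^MG(u_i,v_i).
\end{equation}
To $f=f_{u,a}$ we attach a distribution $\cD_f$. Draw a uniform label $y$, draw $v_i\sim\mu_{u_i}^y$ independently for $i=1,\dots,M$, and let $x=(v,a+\psi(u,v))$. Then $f(x)=y$, so $\cD_f$ is realizable.

\begin{defn}[Gated Class]
Given base matrices $G_n$ and integers $M_n\ge2$ for $n\ge1$, let $\cF_n$ be the finite class~\eqref{eq:f} built from $(G_n,M_n)$, and let $\cX_n$ be its domain. The gated class is $\cF=\bigcup_n\cF_n$ on the disjoint union $\cX=\bigsqcup_n\cX_n$, where each predictor is extended by zero.
\end{defn}

\subsection{General Separation Theorem}

The next theorem says that $G_n$ contributes to the complexity of $\cF$ only at the small scale $1/M_n$. Nevertheless, a class must imitate $G_n$ at that scale in order to have a constant advantage.

\begin{thm}[Template for Separations]\label{thm:template}
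Let $\cF$ be a gated class, and let $k_n\ge1$ bound the pseudo-dimension of $G_n$.
\begin{enumerate}
\item[(a)] For any $x,x'\in\cX$, at most one $f\in\cF$ has $f(x)=1$ and $f(x')=-1$.
\item[(b)] For $\gamma\in(0,1]$, $\fat_\gamma(\cF)\le3+\sup\{k_n:M_n\le1/\gamma\}$, where $\sup\emptyset=0$.
\item[(c)] For $\eps\in(0,1]$, $\ln\cN(\cF,3\eps)\le c\ln(2/\eps)+\sup_n\ln\cN(G_n,M_n\eps)$.
\item[(d)] For every $m$,
\[
\Rad_m(\cF)\le\frac{c}{\sqrt m}+c\,\sup_n\frac{\min\{1,\sqrt{k_n/m}\}}{M_n}.
\]
\item[(e)] For every class $\cH$ on $\cX$ and every $n$, with $f$ uniform on $\cF_n$,
\[
\E_{f}\,\sup_{h\in\cH}|\adv_{\cD_f}(h)|\le M_n\corr_{G_n}(\cH).
\]
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:template}. Parts (a)--(d) follow from a description of how two gates overlap. For part (e) we switch the label one coordinate at a time. Since $\psi$ does not contain $u_iv_i$, each switch can be simulated on a copy of $V$ that does not depend on $u_i$. In the next sections we apply the template to three choices of base matrix.

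\section{Separation from KL--VC Bounds}\label{sec:vc}

\begin{thm}[Uniform Convergence without KL and VC]\label{thm:vc}
Let $\varphi:[1,\infty)\to[0,\infty)$ be non-decreasing and unbounded. There is a gated class $\cF$ with
\[
\Rad_m(\cF)\le\frac c{\sqrt m}\quad\text{for all }m,\qquad \fat_\gamma(\cF)\le3+\varphi(1/\gamma)\quad\text{for all }\gamma\in(0,1],
\]
and with the following property. For every prior $P$ over VC classes and every integer $n\ge1$, there is a realizable distribution $\cD$ such that every posterior $Q$ satisfies
\begin{equation}\label{eq:main}
L_\cD(Q)\ge\frac12-\frac{C_P(Q)+2}{2n}.
\end{equation}
\end{thm}

In the proof (Appendix~\ref{app:vc}), the base problem is to distinguish the graph of a polynomial $p$ over a prime field from the graph of $p+1$. Its pseudo-dimension is controlled by the degree alone. Its correlation with classes of much smaller VC dimension tends to zero as the field grows, and this absorbs the factor $M_n$.

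Let us compare the two bounds on this problem. On any realizable distribution, empirical risk minimization over $\cF$ has zero empirical risk, so Prop.~\ref{prop:tv} certifies a risk of $O(\sqrt{\ln(2m/\delta)/m})$ with any prior. Now fix $m$, $\eta>0$ and a prior over VC classes, which may depend on $m$ and $\cF$. Take $n\ge(m+2)/\eta$ and the corresponding $\cD$. If $C_P(Q)>m$, the KL--VC bound exceeds $1$. Otherwise the risk of $Q$ is at least $1/2-\eta$. Thus, on the event that the KL--VC bound holds, \emph{all} its certificates are at least $1/2-\eta$, whichever algorithm selects the posterior.

The theorem also determines exactly which bounds on the fat-shattering dimension force a reduction to VC classes.

\begin{cor}[Sharpness]\label{cor:sharp}
Let $\varphi:[1,\infty)\to[0,\infty)$ be non-decreasing. All classes with $\fat_\gamma\le3+\varphi(1/\gamma)$ for every $\gamma\in(0,1]$ are KL--VC approximable if and only if $\varphi$ is bounded. If it is unbounded, the class of Thm.~\ref{thm:vc} satisfies, for every prior $P$ over VC classes and every finite $K$,
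\[
\sup_{f\in\cF}\ \inf_{Q:\,C_P(Q)\le K}\|f-\E_Qh\|_\infty\ge1 .
\]
\end{cor}

The proof is in Appendix~\ref{app:vc}. An error of $1$ is already achieved by the zero predictor.

The hard instances need not be large. For $\varphi(t)=12t$, the examples behind~\eqref{eq:main} have $O(n^4)$ bits and $\ln|\cF_n|=O(n^4)$. So on $\cF_n$, no prior over VC classes improves on a plain union bound by more than a polynomial.

Finally, consider the partial concepts that agree with some $f\in\cF$ where $|f|=1$ and are undefined elsewhere. They have VC dimension one, by Lem.~\ref{lem:overlap}. Taking $P$ to be a point mass in Thm.~\ref{thm:vc} shows that no VC class completes them. This recovers the qualitative theorem of \cite{AHHM21}, now for the margin concepts of a class with the parametric UC rate.

\section{Separation from General PAC-Bayes Bounds}\label{sec:general}

\subsection{Priors over Richer Classes}

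A natural response to Thm.~\ref{thm:vc} is to allow real-valued classes $\cH_\omega$ of small metric entropy. This only moves the obstruction. Call $\cE:(0,1]\to(0,\infty)$ an \emph{entropy profile} if it is non-increasing, $\cE(\eps)\ge\ln(2/\eps)$, and the ratio $\cE(\eps/2)/\cE(\eps)$ is bounded.

\begin{thm}[Entropy Hierarchy]\label{thm:entropy}
For every entropy profile $\cE$ there is a gated class $\cF$ with $\ln\cN(\cF,\eps)=O(\cE(\eps))$ and with the following property. Let $P$ be a prior over classes such that, for each $\omega$,
\[
\ln\cN(\cH_\omega,\eps)=o(\cE(\eps))\qquad\text{as }\eps\to0 .
\]
Then for all $K<\infty$ and $\eta>0$ there is a realizable $\cD$ under which every posterior with $\KL(Q_\Omega\|P)\le K$ has $L_\cD(Q)\ge1/2-\eta$. If $\cE(\eps)=O(\eps^{-2})$, then also $\Rad_m(\cF)=O(1/\sqrt m)$.
\end{thm}

The proof (Appendix~\ref{app:entropy}) uses Hadamard matrices as the base. No uniformity in $\omega$ is assumed, and the posterior is not charged for the size of the class it uses.

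For example, take $\cE(\eps)=\eps^{-2}$. A class with a finite entropy integral $\int_0^1\sqrt{\ln\cN(\cH,\eps)}\,d\eps$ has entropy $o(\eps^{-2})$, by monotonicity. So there is a class with the rate $1/\sqrt m$ that cannot be explained by combining the KL divergence with classes whose uniform entropy integral is finite.

\subsection{Arbitrary Divergences}

In nonparametric statistics, a slow rate usually reflects a trade-off between approximation and estimation. A H\"older ball, for instance, is within any given distance of a finite class, and a finite class has the parametric rate. We show that slow rates need not arise in this way. Call $r:\{1,2,\dots\}\to(0,1]$ a \emph{rate} if $r(1)=1$, $r$ is non-increasing and tends to zero, and $\sqrt m\,r(m)$ is non-decreasing.

\begin{thm}[Rate Hierarchy]\label{thm:rate}
For every rate $r$ there is a gated class $\cF$ with $\Rad_m(\cF)\le c\,r(m)$ for all $m$ and with the following property. For every class $\cH$ on its domain and every $n\ge1$, there is a realizable $\cD$ such that
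\[
L_\cD(h)\ge\frac12-\frac{3\,\Rad_n(\cH)}{2\,r(n)}\qquad\text{for all }h\in\cH .
\]
\end{thm}

The proof (Appendix~\ref{app:rate}) uses the Boolean cube as the base. In any distribution-free PB bound, the posteriors of bounded complexity form a class with small Rademacher complexity. The theorem therefore applies whatever the divergence is.

\begin{cor}[No Universal Shape of PB Bound]\label{cor:div}
Let $B(K,m)\ge0$ be non-decreasing in $K$, with $B(K,m)\to0$ as $m\to\infty$ for each finite $K$. There is a class $\cF$ with $\Rad_m(\cF)\to0$ and with the following property. Let $\Div$ be any $[0,\infty]$-valued function on a set of posteriors such that, for all $\cD$ and all large $m$, with probability at least $3/4$,
\begin{equation}\label{eq:valid}
\Delta_S(Q)\le B(\Div(Q),m)\qquad\text{for all }Q .
\end{equation}
Here the threshold for $m$ does not depend on $\cD$. Then for all $K<\infty$ and $\eta>0$ there is a distribution realizable by $\cF$ under which every $Q$ with $\Div(Q)\le K$ has risk at least $1/2-\eta$.

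A single class with $\Rad_m(\cF)=O(\ln m/\sqrt m)$ works for all $B$ such that $B(K,m)=O(\sqrt{\ln m/m})$ for each fixed $K$.
\end{cor}

The proof is in Appendix~\ref{app:div}. The function $\Div$ may be the distance to any prior in any $f$-divergence, fixed IPM or transport cost, and it may be designed for $\cF$. By the argument following Thm.~\ref{thm:vc}, every valid bound of the form $\sqrt{(\Div(Q)+\ln(m/\delta))/m}$ is then vacuous on some realizable distribution, at every sample size. Prop.~\ref{prop:tv} succeeds on the same problem because its coefficient $u(m,\delta)$ follows the rate of the class. Thm.~\ref{thm:rate} shows that this coefficient cannot in general be exchanged for a faster one at the price of a larger divergence.

\section{Discussion}

We have shown that uniform convergence of randomized predictors does not reduce to the KL divergence and the VC dimension, even approximately and even at the parametric rate. Nor does it reduce to classes of smaller entropy or to bounds of a fixed shape. A PB template that accepts an arbitrary UC bound is thus strictly more powerful than each of these families of explicit bounds.

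Our lower bounds concern priors and complexity terms that depend on neither the distribution nor the sample. This restriction is necessary here. A distribution-dependent prior can be placed on the target, and by Thm.~\ref{thm:template}(a) two examples describe it. In particular, our results do not apply to sample compression or to the sample-dependent priors of \cite{AB07}. They are incomparable with \cite{LM20}, which treats only the KL divergence but allows distribution-dependent priors.

Two questions remain open. \emph{(i)} Is every class with polynomial covering numbers, $\cN(\cF,\eps)\le(2/\eps)^{d}$, KL--VC approximable? Thm.~\ref{thm:entropy} gives a counterexample for every entropy profile with $\cE(\eps)/\ln(2/\eps)\to\infty$. \emph{(ii)} Does a class used in practice exhibit the separation? Prop.~\ref{prop:approx} excludes many candidates, and our class was built for the purpose.

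\appendix

\section{Appendix: Proofs}

The standard facts (F1)--(F4) and two auxiliary lemmas are stated in Appendix~\ref{app:tech}.

\subsection{Proof of the KL--VC Bound (Prop.~\ref{prop:klvc})}\label{app:klvc}

\begin{proof}
Let $Z_\omega=\sup_{h\in\cH_\omega}|\Delta_S(h)|$. Symmetrization, (F1) and (F2) give $\E_SZ_\omega\le c\sqrt{(\VC(\cH_\omega)+1)/m}$. Put $W_\omega=(Z_\omega-\E_SZ_\omega)_+$. By (F3), $\Pr(W_\omega>t)\le e^{-2mt^2}$, and hence
\[
\E_Se^{mW_\omega^2}\le1+\int_1^\infty s^{-2}\,ds=2 .
\]
By Fubini's theorem and Markov's inequality, $\E_Pe^{mW_\omega^2}\le2/\delta$ with probability at least $1-\delta$. On this event the Donsker--Varadhan inequality gives $m\,\E_QW_\omega^2\le\KL(Q_\Omega\|P)+\ln(2/\delta)$ for all $Q$. Since $\Delta_S(Q)\le\E_Q[\E_SZ_\omega]+\E_QW_\omega$, Jensen's inequality concludes the proof.
\end{proof}

\subsection{Proof of the Scope of the KL--VC Bound (Prop.~\ref{prop:approx})}\label{app:approx}

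\begin{proof}
Let $\theta$ be uniform on $[-1,1]$, so that $\E\sign(t-\theta)=t$ for $t\in[-1,1]$. We set $\sign0=-1$.

(i) Take $\cH_\theta=\{\sign(f-\theta):f\in\cF\}$, whose VC dimension is at most the pseudo-dimension of $\cF$. The law of $(\theta,\sign(f-\theta))$ is a posterior with mean predictor $f$ and KL term zero. For a totally bounded class, apply this to a finite net.

(ii) For a union, use an equal mixture of the priors. For convex hulls, note that $C_P(Q)$ is convex in $Q$ and the mean predictor is linear in $Q$.

(iii) Approximate each $f_i$ by a posterior $Q_i$ of bounded complexity. Draw $t$ independent classifiers from $Q_i$ and let $\bar h_i$ be their average. Output $\sign(\Phi(\bar h_1,\dots,\bar h_s)-\theta)$. The mean predictor is $\E\,\Phi(\bar h_1,\dots,\bar h_s)$. By uniform continuity and Chebyshev's inequality, it is uniformly close to $\Phi(f_1,\dots,f_s)$ when the approximations are fine and $t$ is large.

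Under the product prior, the KL terms add. Given $\theta$ and the $N=st$ classes drawn, the output is a fixed Boolean function of one member of each class. Let $d$ be the sum of their VC dimensions. If $d=0$ there is only one possible output. Otherwise, if $p\ge d$ points are shattered, (F4) gives $2^p\le\sum_{i\le d}\binom{Np}{i}\le(eNp/d)^d$, so $p\le c\,d\ln(2N)$. The complexity is therefore bounded uniformly over $f_1,\dots,f_s$.

(iv) Using two additional orthogonal directions, extend $w$ and $\phi(x)$ to unit vectors with the same inner product. Let $\xi$ be a centered Gaussian process on the Hilbert space whose covariance is the inner product. Take $\cH_\xi=\{\pm\sign\xi(\phi(\cdot))\}$, which has VC dimension one, and select the sign $\sign\xi(w)$. The KL term is zero, and the mean predictor is $\frac2\pi\arcsin\langle w,\phi(x)\rangle$. Now apply (iii) with $\Phi(t)=\sin(\pi t/2)$.
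\end{proof}

\subsection{Proof of the Template for Separations (Thm.~\ref{thm:template})}\label{app:template}

We omit the index $n$ when working in one component. The \emph{carrier} of $f=f_{u,a}$ is
\[
T_f=\{(v,a+\psi(u,v)):v\in V^M\}.
\]
The predictor vanishes outside its carrier, and the points of the carrier are parametrized by $v$. A \emph{line} of $T_f$ in direction $i$ is obtained by fixing all $v_j$ with $j\ne i$ and letting $v_i$ range over $V$. Two distinct lines of $T_f$ share at most one point. We first prove the following lemma.

\begin{lem}[Overlaps]\label{lem:overlap}
Let $f=f_{u,a}$ and $f'=f_{u',a'}$, with $(u,a)\ne(u',a')$. If $T_f\cap T_{f'}$ has more than one point, then it is a line $\Lambda$ of $T_f$, in some direction $i$. On this line,
\begin{equation}\label{eq:line}
f=\beta+\frac{G(u_i,v_i)}M\qquad\text{and}\qquad f'=\beta+\frac{G(u'_i,v_i)}M,
\end{equation}
where the constant $\beta$ depends only on $u$ and $\Lambda$. Moreover, the family of all carriers in $\cX$ has VC dimension at most two.
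\end{lem}

\begin{proof}
If $u=u'$, then $a\ne a'$ and the carriers are disjoint. So assume $u\ne u'$. The point of $T_f$ with parameter $v$ lies in $T_{f'}$ if and only if
\begin{equation}\label{eq:system}
(u_l-u'_l)\,v_j=a'_{lj}-a_{lj}\qquad\text{for all }l\ne j .
\end{equation}
If $u_i\ne u'_i$, the equations with $l=i$ determine $v_j$ for every $j\ne i$. If $u$ and $u'$ differ in two coordinates, all of $v$ is therefore determined, and there is at most one common point. Hence they differ in exactly one coordinate $i$. Then $v_i$ has coefficient zero in every equation of~\eqref{eq:system}, so the nonempty solution set is a line in direction $i$. This gives~\eqref{eq:line} with $\beta=\frac1M\sum_{j\ne i}G(u_j,v_j)$.

Suppose that the carriers shatter three points, and let $T_f$ contain all three. Each pair also lies in another carrier, necessarily from the same component, so each pair lies on a line of $T_f$. Three elements of $V^M$ that differ pairwise in exactly one coordinate lie on a common line. Any carrier that contains two of the points contains this line, and thus the third point. This is a contradiction.
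\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:template}]
\textbf{Part (a).} If two different parameter pairs had the stated values, then $x$ and $x'$ would lie in both carriers. By~\eqref{eq:line}, $|f(x)-f(x')|\le2/M\le1$, a contradiction. Since each $f_{u,a}$ takes both values $\pm1$, this also shows that different parameters give different predictors.

\medskip\noindent\textbf{Part (b).} Let $x_1,\dots,x_d$ be $\gamma$-shattered with levels $\theta_1,\dots,\theta_d$, and assume $d\ge4$. Put $\sigma_j^0=1$ if $\theta_j\ge0$ and $\sigma_j^0=-1$ otherwise. A predictor that realizes the sign $\sigma^0_j$ at $x_j$ is nonzero there, so its carrier contains $x_j$. Let $f$ realize $\sigma^0$. Then $T_f$ contains all $d$ points.

For $j\ge3$, choose $l\notin\{1,2,j\}$, and let $f'$ realize $\sigma^0$ with its $l$-th sign reversed. Then $f'\ne f$ and $x_1,x_2,x_j\in T_f\cap T_{f'}$. By Lem.~\ref{lem:overlap}, all $d$ points lie on the unique line $\Lambda$ of $T_f$ through $x_1$ and $x_2$.

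Every predictor that realizes a pattern agreeing with $\sigma^0$ at $x_1,x_2$ has these two points in its carrier. On $\Lambda$ it is therefore equal to $\beta$ plus $1/M$ times a row of $G$, always with the same $\beta$. These predictors $\gamma$-shatter $x_3,\dots,x_d$. Hence $\fat_{M\gamma}(G)\ge d-2$, which forces $M\gamma\le1$ and $d\le k+2$.

\medskip\noindent\textbf{Part (c).} Fix a finitely supported probability measure $\mu$ on $\cX$. By Lem.~\ref{lem:overlap} and (F1), we can partition $\cF$ into at most $(2/\eps)^c$ cells so that $\mu(T_f\triangle T_g)\le\eps^2$ whenever $f$ and $g$ are in the same cell. Consider a cell with at least two members, and fix one of them, $f$. For each other member $g$ let $I_g=T_f\cap T_g$. Both $T_f\setminus I_g$ and $T_g\setminus I_g$ have measure at most $\eps^2$.

\emph{First case: all the sets $I_g$ are the same line $\Lambda$ of $T_f$.} Let $i$ be its direction. By~\eqref{eq:line}, each member of the cell is within $L_2(\mu)$ distance $\eps$ of a function $\one_\Lambda\cdot(\beta+G(w,v_i)/M)$ with $w\in U$. The restriction of $\mu$ to $\Lambda$ is a measure on $V$ of mass at most one. So these functions are covered by $\cN(G,M\eps)$ balls of radius $\eps$, and the cell is covered by as many balls of radius $2\eps$.

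\emph{Second case: otherwise.} Either some $I_g$ has at most one point, or two of these sets are distinct lines. In both situations there are $g',g''$, possibly equal, such that $J=I_{g'}\cap I_{g''}$ has at most one point. Then $\mu(T_f\setminus J)\le2\eps^2$, so $\mu(T_g\setminus J)\le3\eps^2$ for every member $g$. Thus $g$ is within $\sqrt3\,\eps$ of $t\one_J$ for some $t\in[-1,1]$. A grid of $\lceil1/\eps\rceil\le2/\eps$ values of $t$ covers the cell with radius $3\eps$.

Summing over the cells proves (c). The same proof applies to a single class $\cF_n$, extended by zero, with only $G_n$ on the right-hand side.

\medskip\noindent\textbf{Part (d).} For one component, part (c) and (F1) give
\[
\ln\cN(\cF_n,\eps)\le c\ln\frac6\eps+c\,k_n\ln\frac{6}{M_n\eps}\cdot\one[\eps<3/M_n].
\]
Apply (F2) with $\alpha=0$ and with $\alpha=\min\{1,3/M_n\}$. The two choices yield
\begin{equation}\label{eq:component}
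\Rad_m(\cF_n)\le\frac c{\sqrt m}+\frac c{M_n}\min\Bigl\{\sqrt{k_n/m},\,1\Bigr\}.
\end{equation}
Now fix $x_1,\dots,x_m$, of which $m_n$ lie in $\cX_n$. Let $Z_n=\max_{f\in\cF_n}|\sum_i\sigma_if(x_i)|$. It depends on only $m_n$ signs, and changes by at most $2$ when one of them is reversed. By (F3), $\operatorname{Var}Z_n\le m_n$. Therefore
\[
\E\sup_nZ_n\le\sup_n\E Z_n+\Bigl(\sum_n\operatorname{Var}Z_n\Bigr)^{1/2}\le m\sup_n\Rad_m(\cF_n)+\sqrt m .
\]
Together with~\eqref{eq:component}, this proves (d).

\medskip\noindent\textbf{Part (e).} Let $f=f_{u,a}$ with $(u,a)$ uniform. For $0\le i\le M$, let $A_i(h)$ be the expectation of $h(v,a+\psi(u,v))$ when the $v_j$ are independent, with $v_j\sim\mu_{u_j}^{+1}$ for $j\le i$ and $v_j\sim\mu_{u_j}^{-1}$ for $j>i$. Then $\adv_{\cD_f}(h)=\frac12(A_M(h)-A_0(h))$. By the triangle inequality it suffices to prove, for each $i\ge1$, that
\begin{equation}\label{eq:step}
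\E_{u,a}\sup_{h\in\cH}\tfrac12|A_i(h)-A_{i-1}(h)|\le\corr_G(\cH).
\end{equation}

Write $u_{-i}$ and $v_{-i}$ for the coordinates other than $i$. The law of $v_{-i}$ is the same in $A_i$ and $A_{i-1}$, and depends only on $u_{-i}$. By Jensen's inequality, the left side of~\eqref{eq:step} is at most
\begin{equation}\label{eq:jensen}
\E_{u_{-i},v_{-i}}\ \E_{u_i,a}\ \sup_{h\in\cH}\ \frac12\Bigl|\bigl(\E_{v_i\sim\mu_{u_i}^{+1}}-\E_{v_i\sim\mu_{u_i}^{-1}}\bigr)\,h\bigl(v,a+\psi(u,v)\bigr)\Bigr|,
\end{equation}
where $u_i$ and $a$ are uniform, and independent of each other and of $(u_{-i},v_{-i})$.

Fix $u_{-i}$ and $v_{-i}$. No coordinate of $\psi$ involves both $u_i$ and $v_i$, so
\[
\psi(u,v)=\psi_1(u_i)+\psi_2(v_i)
\]
for some maps $\psi_1,\psi_2$ into $\Gamma$. The variable $\tilde a=a+\psi_1(u_i)$ is uniform on $\Gamma$ and independent of $u_i$. Given $\tilde a$, the point at which $h$ is evaluated is
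\[
\iota(v_i)=\bigl(v,\ \tilde a+\psi_2(v_i)\bigr),
\]
and the map $\iota:V\to\cX$ does not depend on $u_i$. By the definition~\eqref{eq:corr}, the conditional expectation over $u_i$ in~\eqref{eq:jensen} is at most $\corr_G(\cH)$. Averaging over $\tilde a$, $u_{-i}$ and $v_{-i}$ proves~\eqref{eq:step}.
\end{proof}

\subsection{Proof of the Separation from KL--VC Bounds (Thm.~\ref{thm:vc} and Cor.~\ref{cor:sharp})}\label{app:vc}

\begin{proof}[Proof of Theorem~\ref{thm:vc}]
For each $n$, set $k=k_n=12n$. Choose an integer $M_n\ge n+1$ with $\varphi(M_n)\ge k$, and a prime
\begin{equation}\label{eq:q}
q\ge\bigl(n\,e^n M_n\sqrt k\bigr)^4 .
\end{equation}
In particular $q\ge k$. Let $U$ be the set of polynomials over $\mathbb Z_q$ of degree less than $k$, let $V=\mathbb Z_q^2$, and define
\[
G_n\bigl(p,(t,w)\bigr)=\one[w=p(t)]-\one[w=p(t)+1].
\]

\noindent\textbf{The size of $\cF$.} The pseudo-dimension of $G_n$ is at most $k$. Indeed, a nontrivial comparison of $G_n(p,(t,w))$ with a level tests either $p(t)=w$ or $p(t)=w-1$. A shattered set of size $d$ thus gives equations $p(t_j)=w_j$, $j\le d$, that can be satisfied or violated in every pattern. The $t_j$ are distinct, since two equations with the same $t_j$ are identical or incompatible. A polynomial satisfying all the equations and one satisfying all but the last are distinct and agree at $d-1$ points. Hence $d\le k$.

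Since $\sqrt{k_n}/M_n\le2$, Thm.~\ref{thm:template}(d) gives $\Rad_m(\cF)\le c/\sqrt m$. If $M_n\le1/\gamma$, then $k_n\le\varphi(M_n)\le\varphi(1/\gamma)$. So Thm.~\ref{thm:template}(b) gives the bound on $\fat_\gamma(\cF)$.

\medskip\noindent\textbf{One VC class.} Fix $g:V\to\{\pm1\}$ and let $p$ be uniform on $U$. Put
\[
\zeta_t=\tfrac12\bigl(g(t,p(t))-g(t,p(t)+1)\bigr),\qquad Z_g=\frac1q\sum_{t\in\mathbb Z_q}\zeta_t=\tfrac12\bigl(\E_{\mu_p^{+1}}g-\E_{\mu_p^{-1}}g\bigr).
\]
The values $p(t)$ are uniform and $k$-wise independent. So the $\zeta_t$ are $k$-wise independent, have mean zero, and take values in $\{-1,0,1\}$. Their odd moments vanish and their even moments are at most $1$. Expanding the $k$-th power and comparing term by term with independent standard Gaussians gives
\[
\E Z_g^k\le(k-1)!!\;q^{-k/2}\le(k/q)^{k/2}.
\]
Let $\cH$ be a VC class with $\VC(\cH)\le n$, and let $\iota:V\to\cX$. By (F4), there are at most $(q^2+1)^n\le q^{3n}$ functions $g=h\circ\iota$ with $h\in\cH$. As $k$ is even,
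\[
\E\max_g|Z_g|\le\Bigl(\sum_g\E Z_g^k\Bigr)^{1/k}\le q^{3n/k}\sqrt{k/q}=\sqrt k\,q^{-1/4}.
\]
This bounds $\corr_{G_n}(\cH)$. By Thm.~\ref{thm:template}(e) and~\eqref{eq:q},
\begin{equation}\label{eq:oneclass}
\E_{f\in\cF_n}\sup_{h\in\cH}|\adv_{\cD_f}(h)|\le\frac{e^{-n}}n .
\end{equation}

\noindent\textbf{A prior over VC classes.} Let $\Omega_0=\{\omega:\VC(\cH_\omega)\le n\}$. Integrate~\eqref{eq:oneclass} over $\Omega_0$ with respect to $P$, and exchange the integral with the finite average over $f$. We obtain an $f\in\cF_n$ such that $\cD=\cD_f$ satisfies
\[
\E_P\Bigl[\one_{\Omega_0}\sup_{h\in\cH_\omega}|\adv_\cD(h)|\Bigr]\le\frac{e^{-n}}n .
\]
For any posterior $Q$, Markov's inequality gives $Q_\Omega(\Omega\setminus\Omega_0)\le\E_Q\VC(\cH_\omega)/n$. Lem.~\ref{lem:change} with $t=n$ now yields $\adv_\cD(Q)\le(C_P(Q)+2)/n$, which is~\eqref{eq:main}.
\end{proof}

For the size estimate in Section~\ref{sec:vc}, take $M_n=n+1$ and the smallest prime satisfying~\eqref{eq:q}, so that $\ln q=O(n)$. Take $|\mathbb F|=q^k$. A field element has $O(n^2)$ bits, and an example or a predictor is specified by $O(n^2)$ field elements.

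\begin{proof}[Proof of Corollary~\ref{cor:sharp}]
If $\varphi$ is bounded, the pseudo-dimension is finite and Prop.~\ref{prop:approx}(i) applies. Otherwise, take the class of Thm.~\ref{thm:vc}, and let $f$ be the target of the distribution in~\eqref{eq:main}. Since $\adv_\cD(f)=1$, every $Q$ with $C_P(Q)\le K$ satisfies
\[
\|f-\E_Qh\|_\infty\ge1-\adv_\cD(Q)\ge1-\frac{K+2}n .
\]
Letting $n\to\infty$ concludes the proof.
\end{proof}

\subsection{Proof of the Entropy Hierarchy (Thm.~\ref{thm:entropy})}\label{app:entropy}

\begin{proof}
Let $M_n=2^n$, $\cE_n=\cE(2^{-n})$ and $k=k_n=\lceil6\cE_n\rceil$. Note that $\cE_n\ge\ln(2M_n)>1$, so $k_n\le7\cE_n$. Take $U=\mathbb Z_2^k$, $V=\mathbb Z_2^k\times\{\pm1\}$ and
\[
G_n\bigl(u,(w,s)\bigr)=s\,(-1)^{\langle u,w\rangle}.
\]
There are $2^k$ rows, so the pseudo-dimension is at most $k$. In Thm.~\ref{thm:template}(c), applied at scale $\eps/3$, only components with $2^{-n}>\eps/3$ contribute. Hence
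\[
\ln\cN(\cF,\eps)\le c\ln(6/\eps)+7\cE(\eps/3)=O(\cE(\eps)).
\]
If $\cE(\eps)=O(\eps^{-2})$, then $\sqrt{k_n}/M_n$ is bounded, and Thm.~\ref{thm:template}(d) gives the rate $1/\sqrt m$.

Let $\nu$ be uniform on $V$. The rows of $G_n$ are balanced and orthonormal in $L_2(\nu)$. So the expression inside the inner supremum in~\eqref{eq:corr} is $|\langle G_n(u,\cdot),h\circ\iota\rangle_\nu|$. By Bessel's inequality, $\E_u\langle G_n(u,\cdot),g\rangle_\nu^2\le2^{-k}$ for any $g:V\to[-1,1]$.

Fix a class $\cH$ with entropy $o(\cE)$ and a number $\tau\in(0,1)$. Let $N_n=\cN(\cH,\tau/M_n)$. For each $\iota$, cover $\cH$ by $N_n$ balls under the image of $\nu$. Replace each $h$ by its center, and bound the maximum over centers by the root of the sum of squares. This gives
\[
\corr_{G_n}(\cH)\le\frac\tau{M_n}+\sqrt{N_n2^{-k}} .
\]
We have $M_n\le e^{\cE_n}$ and $2^{-k/2}\le e^{-2\cE_n}$. So by Thm.~\ref{thm:template}(e),
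\[
a_n(\cH):=\E_{f\in\cF_n}\sup_{h\in\cH}|\adv_{\cD_f}(h)|\le\tau+\exp\bigl(\tfrac12\ln N_n-\cE_n\bigr).
\]
For fixed $\tau$, the ratio $\cE(\tau/M_n)/\cE_n$ is bounded, so $\ln N_n=o(\cE_n)$. Also $\cE_n\to\infty$. Thus $\limsup_na_n(\cH)\le\tau$, and since $\tau$ was arbitrary, $a_n(\cH)\to0$.

Since $a_n\le1$, dominated convergence gives $\E_Pa_n(\cH_\omega)\to0$. Set $t=(K+1)/\eta$ and choose $n$ with $\E_Pa_n(\cH_\omega)\le\eta e^{-t}$. Some $f\in\cF_n$ then has $\E_P\sup_{h\in\cH_\omega}|\adv_{\cD_f}(h)|\le\eta e^{-t}$. Lem.~\ref{lem:change} with $\Omega_0=\Omega$ gives $\adv_{\cD_f}(Q)\le2\eta$ whenever $\KL(Q_\Omega\|P)\le K$.
\end{proof}

\subsection{Proof of the Rate Hierarchy (Thm.~\ref{thm:rate})}\label{app:rate}

\begin{proof}
Let $M_n=1+\lceil1/r(n)\rceil$, so that $1/r(n)\le M_n\le3/r(n)$. Take $U=\{\pm1\}^n$, $V=\{1,\dots,n\}\times\{\pm1\}$ and $G_n(u,(j,s))=s\,u_j$. The pseudo-dimension is at most $k_n=n$. For all $m$ and $n$,
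\[
r(n)\min\{1,\sqrt{n/m}\}\le r(m).
\]
For $n\ge m$ this holds because $r$ is non-increasing, and for $n<m$ because $\sqrt m\,r(m)$ is non-decreasing. The case $n=1$ reads $1/\sqrt m\le r(m)$. Thm.~\ref{thm:template}(d) therefore gives $\Rad_m(\cF)\le c\,r(m)$.

Given $\iota:V\to\cX$, write $x_j^\pm=\iota(j,\pm1)$. The expectation in~\eqref{eq:corr} equals
\[
\E_u\sup_{h\in\cH}\Bigl|\frac1{2n}\sum_{j=1}^nu_j\bigl(h(x_j^+)-h(x_j^-)\bigr)\Bigr|\le\Rad_n(\cH).
\]
By Thm.~\ref{thm:template}(e), some $f\in\cF_n$ has $\sup_{h\in\cH}|\adv_{\cD_f}(h)|\le3\Rad_n(\cH)/r(n)$.
\end{proof}

\subsection{Proof That No Shape Is Universal (Cor.~\ref{cor:div})}\label{app:div}

\begin{proof}
We first find a rate $r$ such that, for every finite $K$,
\begin{equation}\label{eq:dominate}
B(K,m)+m^{-1/2}=o(r(m)).
\end{equation}
For the last assertion of the corollary, $r(m)=(1+\frac12\ln m)/\sqrt m$ works. In general, choose $1<m_1<m_2<\cdots$ with $B(j,m)\le j^{-2}$ for all $m\ge m_j$. Let $s(m)=1/j$ for $m_j\le m<m_{j+1}$, and $s(m)=1$ for $m<m_1$. Then
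\[
r(m)=\max\Bigl\{m^{-1/4},\ \sup_ns(n)\min\{1,\sqrt{n/m}\}\Bigr\}
\]
is a rate. Since $r\ge s$ and $r(m)\ge m^{-1/4}$, it satisfies~\eqref{eq:dominate}.

Let $\cF$ be the class of Thm.~\ref{thm:rate} for this rate. Given $\Div$ and $K$, let $\cH$ be the set of mean predictors of posteriors with $\Div(Q)\le K$, which we may assume is nonempty. By~\eqref{eq:valid} and Lem.~\ref{lem:converse}, $\Rad_n(\cH)\le e\,(2B(K,n)+n^{-1/2})$ for large $n$. By~\eqref{eq:dominate}, $\Rad_n(\cH)/r(n)\to0$. Applying Thm.~\ref{thm:rate} with a large enough $n$ concludes the proof.
\end{proof}

\section{Appendix: Technical Lemmas}\label{app:tech}

We use the following standard facts.
\begin{enumerate}
\item[(F1)] If $\cH$ has pseudo-dimension at most $k\ge1$, then $\ln\cN(\cH,\eps)\le c\,k\ln(2/\eps)$ for $\eps\in(0,1]$ \cite[Thm.~2.6.7]{VW96}. For two-valued classes the pseudo-dimension is the VC dimension.
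\item[(F2)] Dudley's bound in truncated form \cite{SST10}: for every $\alpha\in[0,1]$,
\[
\Rad_m(\cH)\le c\,\alpha+\frac c{\sqrt m}\Bigl(1+\int_\alpha^1\sqrt{\ln\cN(\cH,\eps)}\,d\eps\Bigr).
\]
\item[(F3)] Let $Z$ be a function of $m$ independent variables that changes by at most $b$ when one variable changes. Then $\operatorname{Var}Z\le mb^2/4$ and $\Pr(Z-\E Z>t)\le e^{-2t^2/(mb^2)}$ for $t>0$ \cite[Cor.~3.2 and Thm.~6.2]{BLM13}.
\item[(F4)] The Sauer--Shelah lemma: a class of VC dimension $d$ induces at most $\sum_{i\le d}\binom pi\le(p+1)^d$ labelings of $p$ points \cite{VW96}.
\end{enumerate}

\begin{lem}[Change of Measure]\label{lem:change}
Let $P$ be a prior over classes, let $\Omega_0\subseteq\Omega$ be measurable, and let $t>0$. For every $\cD$ and every posterior $Q$,
\[
\adv_\cD(Q)\le Q_\Omega(\Omega\setminus\Omega_0)+\frac{\KL(Q_\Omega\|P)+1}t+e^t\,\E_P\Bigl[\one_{\Omega_0}\sup_{h\in\cH_\omega}|\adv_\cD(h)|\Bigr].
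\]
\end{lem}

\begin{proof}
We may assume that the KL term is finite. Let $\rho=dQ_\Omega/dP$. Since $\rho\ln\rho\ge-1/e$, we have $\E_{Q}(\ln\rho)_+\le\KL(Q_\Omega\|P)+1$. By Markov's inequality, the second term bounds $Q_\Omega(\rho>e^t)$. On this event, and outside $\Omega_0$, use $\adv_\cD(h)\le1$. On the remaining set, bound the advantage by its supremum over $\cH_\omega$ and use $dQ_\Omega\le e^t\,dP$.
\end{proof}

\begin{lem}[Distribution-Free Bounds Control Rademacher Complexity]\label{lem:converse}
Suppose that for every $\cD$, with probability at least $3/4$ over $S\sim\cD^m$, all $h\in\cH$ satisfy $\Delta_S(h)\le b$. Then $\Rad_m(\cH)\le e\,(2b+m^{-1/2})$.
\end{lem}

\begin{proof}
Fix $x_1,\dots,x_m$. Draw indices $i_1,\dots,i_m$ uniformly from $\{1,\dots,m\}$ and labels $y_1,\dots,y_m$ uniformly from $\{\pm1\}$, all independently. The pairs $(x_{i_j},y_j)$ form an i.i.d.\ sample from a distribution under which every predictor has risk $1/2$. So $\Delta_S(h)=\frac1{2m}\sum_jy_jh(x_{i_j})$. By the assumption and the symmetry $y\mapsto-y$, the variable
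\[
Z=\sup_{h\in\cH}\Bigl|\frac1m\sum_{j=1}^my_jh(x_{i_j})\Bigr|
\]
is at most $2b$ with probability at least $1/2$. By (F3), $\operatorname{Var}Z\le1/m$. A median is within one standard deviation of the mean, so $\E Z\le2b+m^{-1/2}$.

Let $Y_i=\sum_{j:i_j=i}y_j$. The vector $(Y_i)$ has the same law as $(\sigma_i|Y_i|)$, where $\sigma$ is an independent vector of uniform signs. All the $\E|Y_i|$ are equal. They are at least the probability that a given index is drawn exactly once, which is $(1-1/m)^{m-1}\ge1/e$. By Jensen's inequality over the $|Y_i|$,
\[
\E Z\ge\frac1e\,\E_\sigma\sup_{h\in\cH}\Bigl|\frac1m\sum_{i=1}^m\sigma_ih(x_i)\Bigr| .
\]
Taking the supremum over $x_1,\dots,x_m$ concludes the proof.
\end{proof}

\end{document}
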